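\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,enumitem}
\usepackage[hidelinks]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\setlist[enumerate]{label=(\roman*),font=\upshape}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\F}{\mathcal F}
\newcommand{\A}{\mathcal A}
\newcommand{\G}{\mathcal G}
\newcommand{\W}{\mathcal W}
\newcommand{\HH}{\mathbb H}
\newcommand{\cC}{\mathcal C}
\newcommand{\one}{\mathbf 1}
\newcommand{\wt}{\widetilde}

\title{\bf Adapted Lifting without Strong Regularity and Controllability of Stochastic Evolution Equations via Averaged Samplewise Gramians}
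\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider linear stochastic evolution equations with predictable coefficients and controls in the drift and the diffusion. L\"u and Wang lifted samplewise deterministic trajectories to adapted ones, for strong solutions and uniformly bounded perturbations of a fixed generator. We prove the lifting assuming only samplewise well-posedness and a square-integrability condition. It covers mild and variational solutions, random principal parts, unbounded admissible control operators and anticipating initial states. For uniformly well-posed systems whose multiplicative noise can be cancelled by the diffusion control, we replace right invertibility of the diffusion control operator by a necessary and sufficient range condition. If this operator has a bounded right inverse and the initial $\sigma$-field is trivial, then samplewise null controllability with positive probability, with no bound on the cost, implies stochastic null controllability. For the class of L\"u and Wang with a constant diffusion control operator, exact controllability holds if and only if this operator and the semigroup are onto and an averaged samplewise Gramian is coercive.

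We also treat globally Lipschitz semilinear equations under uniform controllability assumptions on their linearizations. The applications concern stochastic parabolic equations and a stochastic string that can be exactly controllable although none of its samples is.
\end{abstract}

\section{Introduction}

This paper concerns the passage from deterministic to stochastic controllability. Fix $T>0$, a filtered probability space $(\Omega,\F,\mathbb F,\PP)$ satisfying the usual conditions, and a cylindrical Wiener process $W$ on a Hilbert space $\mathfrak K\ne\{0\}$. The filtration $\mathbb F=\{\F_t\}_{0\le t\le T}$ is assumed to have the predictable representation property with respect to $W$. The $\sigma$-field $\F_0$ need not be trivial. Hilbert spaces are real and separable.

We write $|\cdot|$ for Hilbert norms, including Hilbert--Schmidt norms, and $\|\cdot\|$ for operator norms. The $L^2$ norm of a random variable or process is $\|\cdot\|_2$, and $\|\cdot\|_\infty$ is the essential supremum. The predictable $\sigma$-field is $\mathcal P$, and $\Pi$ is the orthogonal projection of $L^2(\Omega\times(0,T);E)$ onto its predictable subspace $L^2_{\mathbb F}(0,T;E)$. Measurability of an operator family always means measurability of its value on each fixed vector. The letter $\cC$ denotes a constant that may vary between occurrences.

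Let $V\subset H\subset V_-$ be nonzero Hilbert spaces with continuous dense embeddings, let $U_1,U_2$ be Hilbert spaces, and put $\HH=\mathcal L_2(\mathfrak K;H)$. The control system is
\begin{equation}\label{eq:sys}
\begin{cases}
dX=(\A X+Bu)\,dt+(CX+Dv)\,dW(t)&\text{in }(0,T],\\
X(0)=X_0\in L^2_{\F_0}(\Omega;H),
\end{cases}
\end{equation}
with $u\in L^2_{\mathbb F}(0,T;U_1)$ and $v\in L^2_{\mathbb F}(0,T;U_2)$. The families $\A\in\mathcal L(V;V_-)$, $B\in\mathcal L(U_1;V_-)$, $C\in\mathcal L(H;\HH)$ and $D\in\mathcal L(U_2;\HH)$ are predictable, and $C,D$ are uniformly bounded. Fixing $\omega$ and dropping the noise gives the \emph{sample system} $\dot z=\A(t,\omega)z+B(t,\omega)u$. Several results use the condition
\begin{equation}\label{eq:RI}
DR=\operatorname{Id}_{\HH}\quad\text{for a predictable, uniformly bounded family }R\in\mathcal L(\HH;U_2).
\end{equation}

L\"u and Wang \cite[Section~2.2]{LW} showed that, under \eqref{eq:RI}, an anticipating trajectory $(\wt X,\wt u)$ of the sample systems lifts to a solution of \eqref{eq:sys} with the same endpoints, through
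\[
X(t)=\E[\wt X(t)\mid\F_t],\qquad u=\Pi\wt u .
\]
In their theorem $\A=\A_0+N$, where $\A_0$ is a deterministic generator and $N,B$ are uniformly bounded operators into $H$. The trajectory must be square integrable in $H^1(0,T;H)\cap L^2(0,T;\operatorname{Dom}\A_0)$, and $\wt X(0)$ must be $\F_0$-measurable. Their controllability conclusions are sufficient conditions, which require almost every sample to be steered at a square-integrable cost.

The difficulty in removing the regularity is the martingale part of $X$. It is estimated in \cite{LW} through the time derivative of $\wt X$, which for a weak solution lies only in $V_-$. We apply martingale representation to the \emph{data} $\wt w=(\wt X(0),\wt u)$ instead. If $\Psi_t$ is the samplewise solution operator and $d\,\E[\wt w\mid\F_t]=k\,dW$, then the martingale integrand of $X$ turns out to be
\[
\Sigma(t)=\Psi_tk(t).
\]
Thus $\Sigma$ takes its values among the states of the sample system, and well-posedness alone bounds it in $H$. We also let $\wt X(0)$ anticipate, subject only to $\E[\wt X(0)\mid\F_0]=X_0$. This freedom allows the initial state to be distributed among the samples that are able to control it.

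Our main result, Theorem~\ref{thm:lift}, gives the lifting for every samplewise well-posed system and all data satisfying a weighted square-integrability condition. It comes with an energy identity and preserves random, time-dependent closed convex constraints that are predictable. It has four consequences.
\begin{enumerate}
\item For uniformly well-posed systems with $C=DC_0$, where $C_0$ is bounded, a range condition weaker than \eqref{eq:RI} is necessary and sufficient for lifting endpoints with bounded cost at all horizons (Theorem~\ref{thm:range}). When $C=0$, we identify the best constant.
\item Under \eqref{eq:RI} and with $\F_0$ trivial, \eqref{eq:sys} is null controllable as soon as the sample system is null controllable with positive probability (Corollary~\ref{cor:positive}). No moment of the samplewise cost is needed.
\item For the systems of \cite{LW} with constant $D$, exact controllability is equivalent to surjectivity of $D$, surjectivity of the semigroup, and coercivity of an averaged samplewise Gramian (Theorem~\ref{thm:exact}).
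\item Under \eqref{eq:RI}, controllability passes from the samplewise linearizations to globally Lipschitz semilinear equations (Theorem~\ref{thm:semi}). The cost must be uniform over the linearizations, and we need either a surjective semigroup or a sequence of consecutive control intervals.
\end{enumerate}
In the applications the diffusion control acts on the whole domain. They concern a linear parabolic equation that is regular and actuated only with positive probability, a semilinear heat equation on a convex domain controlled from a measurable set of times, and a string with a randomly placed point actuator.

\medskip
The use of conditional expectations as a lifting is due to \cite{LW}. Earlier links between deterministic and stochastic controllability include Mahmudov's results for deterministic coefficients \cite{Mah} and Liu's derivation of stochastic Carleman estimates from deterministic ones \cite{Liu}. Martingale representation of a family indexed by time is a standard device for backward equations \cite{HuPeng,Yong}. In finite dimensions, the necessity of a surjective diffusion control matrix goes back to Peng \cite{Peng}, and expected Gramians appear in \cite{LiuPeng,WYYY}; see \cite{LWk} for a full classification with constant coefficients. Our Gramian is defined through the kernel of $\Psi_T$, so the dynamics need not be invertible. Averages over samples also occur in averaged controllability \cite{LuZua}, where only the mean of the terminal state is prescribed. Here the target is reached almost surely.

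Stochastic parabolic equations with two controls were treated by Carleman estimates in \cite{TZ} and, in the semilinear case, in \cite{HLP}. We do not address the problem with a drift control alone. For that problem there are positive results under restrictions on the noise \cite{LWa,HP}, and a counterexample with a smooth noise coefficient \cite{HL}.

Section~\ref{sec:frame} contains the lifting theorem and the range condition. Linear and semilinear controllability are studied in Sections~\ref{sec:control} and~\ref{sec:semi}. Sections~\ref{sec:par} and~\ref{sec:string} give the applications.

\section{Framework: Samplewise Solution Operators and Adapted Lifting}\label{sec:frame}

An \emph{adapted trajectory} is a triple $(X,u,\Sigma)\in L^2_{\mathbb F}(0,T;V\times U_1\times\HH)$ such that $X$ is adapted and mean-square continuous in $H$ and, for each $t$, almost surely,
\begin{equation}\label{eq:traj}
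X(t)=X(0)+\int_0^t(\A X+Bu)\,ds+\int_0^t\Sigma\,dW\quad\text{in }V_-.
\end{equation}
It is a solution of \eqref{eq:sys} if $\Sigma=CX+Dv$. The system is \emph{null controllable} if every $X_0$ is joined to $X(T)=0$ by a solution. It is \emph{exactly} (respectively, \emph{approximately}) \emph{controllable} if, for every $X_0$, the terminal values of solutions fill (respectively, are dense in) $L^2_{\F_T}(\Omega;H)$.

\subsection{Samplewise solution operators}

Put $\W=H\times L^2(0,T;U_1)$ and $\pi_t(x,u)=(x,\one_{(0,t)}u)$. For fixed $\omega$ and $w=(x,u)\in\W$, consider
\begin{equation}\label{eq:sample}
z(t)=x+\int_0^t(\A z+Bu)\,ds\quad\text{in }V_-.
\end{equation}
The following assumption is in force throughout.

\begin{assumption}\label{ass:wp}
For almost every $\omega$, the families $\A(\cdot,\omega)$ and $B(\cdot,\omega)$ are essentially bounded in time and, for all $r\in(0,T]$ and $w\in\W$, equation \eqref{eq:sample} has exactly one solution in $L^2(0,r;V)$. This solution belongs to $C([0,r];H)$.
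\end{assumption}

Define $\Psi_tw=z(t)$ and $\Phi_tu=\Psi_t(0,u)$, and set both to zero on the exceptional null set. Uniqueness gives $\Psi_t=\Psi_t\pi_t$. By the closed graph theorem, the quantities
\[
M=\sup_{0\le t\le T}\|\Psi_t\|,\qquad
L=M+\sup_{|w|\le1}\bigl(|z|_{L^2(0,T;V)}+|\A z|_{L^2(0,T;V_-)}+|Bu|_{L^2(0,T;V_-)}\bigr)
\]
satisfy $1\le M\le L<\infty$ almost surely. We call the system \emph{uniform} if $L$, $\|\A\|$ and $\|B\|$ are essentially bounded. There are two standard examples; see \cite{DPZ,LM,LZ}.

\begin{itemize}
\item[(S)] \emph{The semigroup class of \cite{LW}.} Here $\A=\A_0+N$, where $\A_0$ generates a $C_0$-semigroup $S_0$ on $H$, and $N\in\mathcal L(H)$ and $B\in\mathcal L(U_1;H)$ are predictable and uniformly bounded. Take $V=H$ and let $V_-$ be the extrapolation space of $\A_0$. Solutions are then the mild solutions, and the system is uniform.
\item[(V)] \emph{The variational class.} Here $V_-=V^*$. For almost every $\omega$, the families $\A$ and $B$ are bounded in time and $\langle\A x,x\rangle\le-\alpha|x|_V^2+\beta|x|_H^2$ with $\alpha>0$. All constants may depend on $\omega$. Assumption~\ref{ass:wp} is Lions' theorem.
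\end{itemize}

Let $t_i=iT2^{-n}$. For $t\in(t_i,t_{i+1}]$, write $\lfloor t\rfloor_n=t_i$ and $(\Pi_ng)(t)=\E[g(t)\mid\F_{t_{i+1}}]$.

\begin{lemma}\label{lem:meas}
\begin{enumerate}
\item For each $w\in\W$, the process $\Psi_tw$ is continuous and adapted. The variables $M$ and $L$ are $\F_T$-measurable.
\item Let $\mathcal E$ be a sub-$\sigma$-field on any probability space, and let $\Lambda$ be an $\mathcal E$-measurable family of bounded operators between Hilbert spaces. Then $\Lambda^*$ and the orthogonal projection onto $\ker\Lambda$ are $\mathcal E$-measurable. So is the minimum-norm preimage $\Lambda^\dagger y$ of an $\mathcal E$-measurable $y\in\operatorname{Ran}\Lambda$. If $Y$ and $\Lambda Y$ are square integrable, then $\E[\Lambda Y\mid\mathcal E]=\Lambda\,\E[Y\mid\mathcal E]$.
\item For every Hilbert space $E$, $\Pi_n\to\Pi$ strongly on $L^2(\Omega\times(0,T);E)$.
\end{enumerate}
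\end{lemma}

\begin{proof}
(i) Fix $r$ and $w$, and let $\mathscr Y=C([0,r];H)\cap L^2(0,r;V)$, a separable Banach space. For $z\in\mathscr Y$, let $\Theta(\omega,z)$ be the supremum over $t\le r$ of the $V_-$-norm of the difference of the two sides of \eqref{eq:sample}. It is $\F_r$-measurable in $\omega$ and continuous in $z$, hence jointly measurable. By uniqueness, the event that the solution lies in an open set $O\subset\mathscr Y$ is the projection of $\{\Theta=0\}\cap(\Omega\times O)$. It belongs to the complete $\sigma$-field $\F_r$ by the measurable projection theorem \cite[Theorem~III.23]{CV}. This proves adaptedness. The suprema defining $M$ and $L$ can be taken over countable sets.

(ii) Measurability of $\Lambda^*$ follows from Pettis' theorem. By polynomial approximation, continuous functions of $\Lambda^*\Lambda$ and $\Lambda\Lambda^*$ are measurable. The projection is the strong limit of $(I+n\Lambda^*\Lambda)^{-1}$, and $\Lambda^\dagger y=\lim_n\Lambda^*(\Lambda\Lambda^*+n^{-1})^{-1}y$, as in \cite[Section~2.1]{LW}. For the last assertion, test against $\one_{\{\|\Lambda\|\le n\}}\eta$ with $\eta$ bounded and $\mathcal E$-measurable, and move $\Lambda$ onto $\eta$.

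(iii) The operators are contractions, so it suffices to take $g(t)=\varphi(t)\xi$ with $\varphi$ bounded and deterministic and $\xi\in L^2(\Omega;E)$. The claim then follows from the mean-square continuity of $\E[\xi\mid\F_t]$, a consequence of predictable representation.
\end{proof}

\subsection{Adapted lifting of weak trajectories}

\begin{theorem}\label{thm:lift}
Let $\wt w=(\wt x,\wt u)$ be an $\F_T$-measurable $\W$-valued random variable with $\E[L^2|\wt w|^2]<\infty$, and let $\wt X(t)=\Psi_t\wt w$. Write
\[
m(t)=\E[\wt w\mid\F_t]=m(0)+\int_0^tk\,dW,\qquad k\in L^2_{\mathbb F}(0,T;\mathcal L_2(\mathfrak K;\W)),
\]
and define the \emph{lift} of $\wt w$ by
\begin{equation}\label{eq:lift}
X(t)=\Psi_tm(t),\qquad u=\Pi\wt u,\qquad\Sigma(t)=\Psi_tk(t).
\end{equation}
Then $(X,u,\Sigma)$ is an adapted trajectory with continuous paths in $H$, and the following hold.
\begin{enumerate}
\item $X(t)=\E[\wt X(t)\mid\F_t]$. In particular, $X(0)=\E[\wt x\mid\F_0]$ and $X(T)=\wt X(T)$. Moreover,
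\[
\E\sup_t|X(t)|_H^2\le4\,\E\sup_t|\wt X(t)|_H^2,\qquad
\E\int_0^T|X|_V^2\,dt\le\E\int_0^T|\wt X|_V^2\,dt .
\]
\item We have $\|\Sigma\|_2\le\|M\wt w\|_2$ and the energy identity
\begin{equation}\label{eq:energy}
\|X(0)\|_2^2+\|u\|_2^2+\E\int_0^T|\pi_tk(t)|^2\,dt=\|\wt w\|_2^2 .
\end{equation}
If $M$ is bounded, then
\begin{equation}\label{eq:contraction}
\|X(0)\|_2^2+\|u\|_2^2+\|M\|_\infty^{-2}\|\Sigma\|_2^2\le\|\wt w\|_2^2 .
\end{equation}
\item Let $\ell:\Omega\times(0,T)\times H\times U_1\to[0,\infty]$ be $\mathcal P\otimes\mathcal B(H\times U_1)$-measurable, and jointly convex and lower semicontinuous in the last two variables. Then
\[
\E\int_0^T\ell(t,X,u)\,dt\le\E\int_0^T\ell(t,\wt X,\wt u)\,dt .
\]
In particular, the lift preserves every constraint $(X,u)\in K(t,\omega)$, imposed almost everywhere, where $K$ has closed convex values and a $\mathcal P\otimes\mathcal B(H\times U_1)$-measurable graph.
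\item Under \eqref{eq:RI}, $X$ solves \eqref{eq:sys} with $v=R(\Sigma-CX)$, and $\|u\|_2+\|v\|_2\le\cC\|M\wt w\|_2$, where $\cC$ depends only on $T$, $\|R\|_\infty$ and $\|C\|_\infty$.
\end{enumerate}
\end{theorem}

\begin{proof}
\textbf{Step 1. Identify the state.}
The paths of $X$ are continuous, because
\[
|X(t)-X(s)|\le M|m(t)-m(s)|+|(\Psi_t-\Psi_s)m(s)|.
\]
Since $\Psi_t$ is $\F_t$-measurable, Lemma~\ref{lem:meas}(ii) gives $X(t)=\E[\wt X(t)\mid\F_t]$. Hence $|X(t)|\le\E[\sup_s|\wt X(s)|\mid\F_t]$, and Doob's inequality gives the first bound in (i).

Testing against predictable processes shows that $X=\Pi\wt X$. Now $\Pi$ is the conditional expectation given $\mathcal P$ under $\PP\otimes dt/T$, so it commutes with the embedding $V\subset H$. This gives the second bound in (i). Put $g=\A\wt X+B\wt u$. Both summands are square integrable in $V_-$ by the definition of $L$. Lemma~\ref{lem:meas}(ii) with $\mathcal E=\mathcal P$ yields
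\begin{equation}\label{eq:drift}
\Pi g=\A X+Bu .
\end{equation}

\textbf{Step 2. Derive the stochastic equation.}
On each dyadic interval,
\[
X(t_{i+1})-X(t_i)=\Psi_{t_i}\bigl(m(t_{i+1})-m(t_i)\bigr)+(\Psi_{t_{i+1}}-\Psi_{t_i})m(t_{i+1}).
\]
By Lemma~\ref{lem:meas}(ii) and \eqref{eq:sample}, the last term equals
\[
\E\bigl[\wt X(t_{i+1})-\wt X(t_i)\mid\F_{t_{i+1}}\bigr]=\int_{t_i}^{t_{i+1}}\Pi_ng\,ds .
\]
Thus, for a dyadic time $t$ and all large $n$,
\[
X(t)-X(0)=\int_0^t\Psi_{\lfloor s\rfloor_n}k(s)\,dW(s)+\int_0^t\Pi_ng\,ds .
\]
Strong continuity of $\Psi$, the bound $\|\Psi_s\|\le M$ and dominated convergence give
\[
\int_0^T|(\Psi_{\lfloor s\rfloor_n}-\Psi_s)k(s)|^2\,ds\longrightarrow0\quad\text{almost surely}.
\]
The stochastic integrals therefore converge in probability to $\int_0^t\Sigma\,dW$. By Lemma~\ref{lem:meas}(iii) and \eqref{eq:drift}, the time integrals converge in $L^2(\Omega;V_-)$ to $\int_0^t(\A X+Bu)\,ds$. This proves \eqref{eq:traj} at dyadic times, and by continuity at all times.

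\textbf{Step 3. Prove the energy identity.}
Write $k=(k^0,k^1)$ according to the two factors of $\W$. It\^o's isometry gives $\|k^0\|_2^2=\|\wt x\|_2^2-\|X(0)\|_2^2$. Applied on $(t_{i+1},T)$ to the restriction of $\wt u$ to $(t_i,t_{i+1})$, it also gives
\[
\E\int_{t_{i+1}}^T|\one_{(t_i,t_{i+1})}k^1(t)|^2\,dt=\E\int_{t_i}^{t_{i+1}}|\wt u-\Pi_n\wt u|^2\,ds .
\]
Here the indicator acts by multiplication on $L^2(0,T;U_1)$. Summing over $i$, we obtain
\[
\E\int_0^T|\one_{(0,\lfloor t\rfloor_n)}k^1(t)|^2\,dt=\|\wt u-\Pi_n\wt u\|_2^2 .
\]
As $n\to\infty$, the left side increases to $\E\int_0^T|\one_{(0,t)}k^1(t)|^2dt$. The right side tends to $\|\wt u-u\|_2^2=\|\wt u\|_2^2-\|u\|_2^2$. This proves \eqref{eq:energy}. Since $\Sigma(t)=\Psi_t\pi_tk(t)$, \eqref{eq:contraction} follows.

\textbf{Step 4. Estimate $\Sigma$ without a uniform bound.}
For $\lambda>0$, define the stopping time $\tau=T\wedge\inf\{t:\|\Psi_t\|>\lambda\}$. The event $\{\tau<T\}$ belongs to $\F_\tau$ and is contained in $\{M>\lambda\}$. Since $m(\tau)=\E[\wt w\mid\F_\tau]$,
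\[
\E\int_0^T\one_{\{\|\Psi_t\|>\lambda\}}|k|^2\,dt\le\E\int_\tau^T|k|^2\,dt
=\E\bigl[\one_{\{\tau<T\}}|\wt w-m(\tau)|^2\bigr]\le\E\bigl[\one_{\{M>\lambda\}}|\wt w|^2\bigr].
\]
Integration against $2\lambda\,d\lambda$ gives $\|\Sigma\|_2\le\|M\wt w\|_2$. This completes (ii) and shows that the lift is an adapted trajectory. Assertion (iv) follows from (i), (ii) and $CX+Dv=\Sigma$.

\textbf{Step 5. Treat convex costs.}
Let $\nu_{\omega,t}$ be a regular conditional law of $(\wt X,\wt u)$ in $H\times U_1$ given $\mathcal P$. Its barycenter is $(X,u)(\omega,t)$ almost everywhere. Jensen's inequality gives $\ell(\omega,t,X,u)\le\int\ell(\omega,t,\cdot)\,d\nu_{\omega,t}$. Integrating and using the disintegration formula proves (iii). For a constraint, take $\ell=0$ on $K$ and $\ell=\infty$ elsewhere.
\end{proof}

\begin{remark}\label{rem:compare}
A predictable source $f\in L^2_{\mathbb F}(0,T;H)$ is covered in classes (S) and (V) by treating it as an extra component of the control, since $\Pi f=f$. The theorem applies on any interval $(s,r)$, with $\F_s$ in place of $\F_0$. For the strong trajectories admitted in \cite{LW}, the lift is the one constructed there. For variational trajectories, $\Sigma$ is $\HH$-valued although the drift lies only in $V^*$. This removes the obstacle to working in $V^*$ noted in \cite[Section~2.2]{LW}, and (iii) covers the convex moving constraints left aside there.
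\end{remark}

The lifting has a converse when the sample systems satisfy, for a constant $c_0>0$,
\begin{equation}\label{eq:onto}
|\Psi_t^*y|\ge c_0|y|\quad\text{for all }t\in[0,T]\text{ and }y\in H,\text{ almost surely}.
\end{equation}
This means that every state is reached from \emph{some} initial state, with uniformly bounded data.

\begin{proposition}\label{prop:converse}
If the system is uniform and \eqref{eq:onto} holds, then every adapted trajectory is the lift of some $\wt w\in L^2_{\F_T}(\Omega;\W)$.
\end{proposition}

\begin{proof}
Given $(X,u,\Sigma)$, put $h(t)=\Psi_t^*(\Psi_t\Psi_t^*)^{-1}\Sigma(t)$. This process is predictable by Lemma~\ref{lem:meas}, and $|h|\le c_0^{-1}|\Sigma|$. Also $\pi_th(t)=h(t)$, because $\Psi_t^*=\pi_t\Psi_t^*$. Set
\[
w_1=(X(0),u),\qquad w_2=\int_0^Th\,dW .
\]
The lift of $w_1$ has initial state $X(0)$ and control $u$, so \eqref{eq:energy} forces its martingale integrand to vanish. For $w_2$ we have $k=h$, so the integrand of its lift is $\Sigma$. The third term in \eqref{eq:energy} then equals $\|w_2\|_2^2$, and hence the initial state and control of this lift vanish.

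By linearity, the lift of $w_1+w_2$ has the given $X(0)$, $u$ and $\Sigma$. The difference between its state and $X$ solves \eqref{eq:sample} with zero data. It is zero by Assumption~\ref{ass:wp}.
\end{proof}

\subsection{Realization of the martingale term: the range condition}

We now determine what the lifting requires of $D$. In this subsection the system is uniform and satisfies the usual a priori estimate: for every $r\le T$, all solutions on $[0,r]$ with $X(0)=0$ obey
\begin{equation}\label{eq:apriori}
\sup_{t\le r}\E|X(t)|_H^2+\E\int_0^r|X|_V^2\,dt\le\cC\bigl(\|u\|_2^2+\|v\|_2^2\bigr),
\end{equation}
with $\cC$ independent of $r$. We then call the system \emph{uniformly well-posed}. This holds in class (S), and in class (V) with deterministic constants \cite{LZ}.

Say that \eqref{eq:sys} has the \emph{endpoint property with constant $\gamma$} if there is $\gamma'$ with the following property. For all $r\in(0,T]$ and $\wt u\in L^2_{\F_r}(\Omega;L^2(0,r;U_1))$, some solution on $[0,r]$ satisfies
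\[
X(0)=0,\qquad X(r)=\Phi_r\wt u,\qquad\|u\|_2\le\gamma'\|\wt u\|_2,\qquad\|v\|_2\le\gamma\|\wt u\|_2 .
\]
This solution need not be of the form \eqref{eq:lift}. The \emph{range condition} is
\begin{equation}\label{eq:range}
|\Phi_t^*\zeta|\le\gamma\,|D(t)^*\zeta|_{U_2}\quad\text{for all }\zeta\in\HH\text{ and almost every }(\omega,t),
\end{equation}
where $\Phi_t^*\zeta$ is a composition of operators. For scalar noise, Douglas' lemma \cite{Dou} identifies \eqref{eq:range} as a uniform version of $\operatorname{Ran}\Phi_t\subset\operatorname{Ran}D(t)$.

\begin{theorem}\label{thm:range}
Let the system be uniformly well-posed.
\begin{enumerate}
\item The endpoint property with constant $\gamma$ implies \eqref{eq:range} with the same $\gamma$.
\item Assume \eqref{eq:range} and $C=DC_0$, with $C_0\in\mathcal L(H;U_2)$ predictable and uniformly bounded. Let $\wt w\in L^2_{\F_T}(\Omega;\W)$ have an $\F_0$-measurable first component. Then its lift solves \eqref{eq:sys} with a control $v$ such that
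\[
\|v+C_0X\|_2\le\gamma\|\wt u-u\|_2 .
\]
\end{enumerate}
Consequently, when $C=DC_0$, the endpoint property holds with some constant if and only if \eqref{eq:range} does. When $C=0$, the two best constants coincide.
\end{theorem}

For the necessity we test solutions against short Wiener increments. Let $H_+$ consist of those $y\in H$ for which $\langle\cdot,y\rangle_H$ extends continuously to $V_-$. It contains the range of the adjoint of the injection $H\to V_-$, so it is dense in $H$. Let $\HH_+$ be the dense subset of $\HH$ formed by the finite sums $\zeta=\sum_iy_i\otimes e_i$, with $y_i\in H_+$ and $e_i$ orthonormal in $\mathfrak K$.

\begin{lemma}\label{lem:test}
Let the system be uniformly well-posed. Let $\zeta\in\HH_+$, $r=t+\varepsilon\le T$ and $\Gamma\in\F_t$, and put $\eta(s)=\varepsilon^{-1/2}\one_\Gamma\int_t^s\zeta\,dW$. Every solution on $[0,r]$ with $X(0)=0$ satisfies
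\[
|\E\langle X(r),\eta(r)\rangle|\le\|v\|_2\Bigl(\frac1\varepsilon\int_t^r\E\bigl[\one_\Gamma|D(s)^*\zeta|^2\bigr]ds\Bigr)^{1/2}+\cC_\zeta\sqrt\varepsilon\,\bigl(\|u\|_2+\|v\|_2\bigr).
\]
\end{lemma}

\begin{proof}
It\^o's product formula for the scalar semimartingales $\langle X,y_i\rangle$ gives
\[
\E\langle X(r),\eta(r)\rangle=\E\int_t^r\langle\A X+Bu,\eta\rangle\,ds+\varepsilon^{-1/2}\,\E\int_t^r\one_\Gamma\langle CX+Dv,\zeta\rangle_{\HH}\,ds .
\]
The coefficient of each $y_i$ in $\eta(s)$ has second moment at most one. The first integral is therefore bounded by $\cC_\zeta\sqrt\varepsilon$ times the $L^2$ norm of $\A X+Bu$ in $V_-$. The term containing $CX$ is at most $\cC_\zeta\sqrt\varepsilon\sup_s\|X(s)\|_2$. Apply \eqref{eq:apriori} to these two terms and the Cauchy--Schwarz inequality to the term containing $Dv$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:range}]
\textbf{Step 1. Prove necessity.}
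Fix $\zeta=\sum_iy_i\otimes e_i\in\HH_+$. Almost every $t<T$ is a Lebesgue point of the $L^1(\Omega)$-valued function $s\mapsto|D(s)^*\zeta|^2$. Fix such a $t$ and an event $\Gamma\in\F_t$. With $r$ and $\eta$ as in Lemma~\ref{lem:test}, take
\[
\wt u=\Phi_t^*\eta(r)=\one_\Gamma\sum_ig_i\,\Phi_t^*y_i ,
\]
where the $g_i$ are independent standard Gaussian variables, independent of $\F_t$. This control is $\F_r$-measurable and supported in $(0,t)$, and
\[
\|\wt u\|_2^2=\E\langle\Phi_t\wt u,\eta(r)\rangle=\E\bigl[\one_\Gamma|\Phi_t^*\zeta|^2\bigr]=:a^2 .
\]
By bounded convergence, $(\Phi_r-\Phi_t)\Phi_t^*y_i\to0$ in $L^4(\Omega;H)$ as $r\downarrow t$. H\"older's inequality gives $\|(\Phi_r-\Phi_t)\wt u\|_2\to0$, and so $\E\langle\Phi_r\wt u,\eta(r)\rangle\to a^2$.

Apply Lemma~\ref{lem:test} to the solutions supplied by the endpoint property and let $r\downarrow t$. We obtain
\[
a^2\le\gamma a\,\bigl(\E[\one_\Gamma|D(t)^*\zeta|^2]\bigr)^{1/2}.
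\]
Both $|\Phi_t^*\zeta|$ and $|D(t)^*\zeta|$ are $\F_t$-measurable, and $\Gamma\in\F_t$ is arbitrary. Hence the inequality in \eqref{eq:range} holds almost surely for this $t$ and this $\zeta$. A countable dense set of $\zeta$ gives (i).

\textbf{Step 2. Prove sufficiency.}
Here $k^0=0$, so $\Sigma(t)=\Phi_t\one_{(0,t)}k^1(t)$. By \eqref{eq:range},
\[
|\langle\Sigma(t),\zeta\rangle|\le\gamma\,|\pi_tk(t)|\,|D(t)^*\zeta|\qquad(\zeta\in\HH).
\]
The Riesz theorem shows that $\Sigma(t)\in\operatorname{Ran}D(t)$ and $|D(t)^\dagger\Sigma(t)|\le\gamma|\pi_tk(t)|$. The control $v=D^\dagger\Sigma-C_0X$ is predictable by Lemma~\ref{lem:meas}(ii), and $CX+Dv=\Sigma$. The estimate follows from \eqref{eq:energy}.

Finally, take $\wt x=0$ and an $\F_r$-measurable $\wt u$, extended by zero. Then $X(r)=\Phi_r\wt u$ by Theorem~\ref{thm:lift}(i). This gives the endpoint property, with constant $\gamma$ when $C=0$ and $C_0=0$.
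\end{proof}

\begin{example}
In class (S), let $\A_0$ be the Dirichlet Laplacian on a bounded domain $G$, and let $\mathfrak K=\mathbb R$ and $C=0$. The parabolic energy estimate shows that $\Phi_t$ is uniformly bounded as a map into $H_0^1(G)$. Thus \eqref{eq:range} holds when $D$ is the embedding $H_0^1(G)\to L^2(G)$. This operator is compact and has no right inverse.
\end{example}

\section{Controllability via Averaged Samplewise Gramians}\label{sec:control}

\subsection{The samplewise Gramian and the transfer theorem}

Let $P(\omega)$ be the orthogonal projection of $\W$ onto $\ker\Psi_T(\omega)$, and let $Jx=(x,0)$. The \emph{samplewise Gramian} is
\[
\G=J^*PJ,\qquad\langle\G x,x\rangle=|PJx|^2 .
\]
It is $\F_T$-measurable by Lemma~\ref{lem:meas}, and $0\le\G\le I$. Let $\kappa(\omega)\in[0,\infty]$ be the least constant such that the sample system steers every $x$ to zero at time $T$ with a control of norm at most $\kappa|x|$. Then
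\begin{equation}\label{eq:kappa}
\inf_{|x|=1}\langle\G x,x\rangle=\frac1{1+\kappa^2}.
\end{equation}
Indeed, the sample is null controllable exactly when $J^*:\ker\Psi_T\to H$ is onto. In that case its minimum-norm right inverse is bounded, with norm $(1+\kappa^2)^{1/2}$. The adjoint of this map is $PJ$, which gives \eqref{eq:kappa}.

For an $\F_T$-measurable weight $\theta\ge0$, consider the condition that, for some $c>0$,
\begin{equation}\label{eq:G}
\E\bigl[\theta\langle\G p,p\rangle\bigr]\ge c\,\E|p|^2\quad\text{for all }p\in L^2_{\F_0}(\Omega;H).
\end{equation}
When $\F_0$ is trivial, it reads $\E[\theta\G]\ge cI$.

\begin{theorem}\label{thm:transfer}
Assume \eqref{eq:RI}.
\begin{enumerate}
\item If \eqref{eq:G} holds for a weight with $\theta L^2$ bounded, then \eqref{eq:sys} is null controllable, with $\|u\|_2+\|v\|_2\le\cC\|X_0\|_2$. If the system is uniform and $\theta=1$, then, with $\Sigma=CX+Dv$,
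\begin{equation}\label{eq:cost}
\|u\|_2^2+\|M\|_\infty^{-2}\|\Sigma\|_2^2\le(c^{-1}-1)\|X_0\|_2^2 .
\end{equation}
\item If the system is uniform and satisfies \eqref{eq:onto}, then exact controllability, null controllability and \eqref{eq:G} with $\theta=1$ are equivalent. When they hold, a target $\xi$ is reached with $\|u\|_2+\|\Sigma\|_2\le\cC(\|X_0\|_2+\|\xi\|_2)$, where $\cC$ depends only on $c$, $c_0$ and $\|M\|_\infty$.
\item Suppose that the system is uniform, that $\Psi_T$ has dense range almost surely, and that $\Phi_T$ has dense range on an event $\Gamma\in\F_T$ with $\PP(\Gamma\mid\F_0)>0$ almost surely. Then \eqref{eq:sys} is approximately controllable.
\end{enumerate}
\end{theorem}

\begin{proof}
\textbf{Step 1. Distribute the initial state among the samples.}
The operator $p\mapsto\E[\theta\G p\mid\F_0]$ on $L^2_{\F_0}(\Omega;H)$ is bounded, since $L\ge1$, and it is coercive by \eqref{eq:G}. Hence there is $p$ with
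\[
\E[\theta\G p\mid\F_0]=X_0,\qquad\|p\|_2\le c^{-1}\|X_0\|_2 .
\]
Set $\wt w=\theta PJp$. Then $\Psi_T\wt w=0$ and $\wt x=\theta\G p$, so that $\E[\wt x\mid\F_0]=X_0$. Moreover, $|\wt w|^2=\theta^2\langle\G p,p\rangle$ and
\[
\E\bigl[\theta\langle\G p,p\rangle\bigr]=\E\langle X_0,p\rangle\le c^{-1}\|X_0\|_2^2 .
\]
Therefore $\|L\wt w\|_2^2\le c^{-1}\|\theta L^2\|_\infty\|X_0\|_2^2$. By Theorem~\ref{thm:lift}, the lift of $\wt w$ joins $X_0$ to zero with the stated bound. If $\theta=1$, then $\|\wt w\|_2^2\le c^{-1}\|X_0\|_2^2$, and \eqref{eq:contraction} gives \eqref{eq:cost}.

\textbf{Step 2. Prove the equivalences.}
Assume \eqref{eq:G} with $\theta=1$. By \eqref{eq:onto}, $\wt w=\Psi_T^\dagger\xi$ satisfies $\|\wt w\|_2\le c_0^{-1}\|\xi\|_2$. Its lift joins some $X_0'$ to $\xi$. Adding the trajectory of Step~1 that joins $X_0-X_0'$ to zero proves exact controllability. The estimate follows from \eqref{eq:contraction} and \eqref{eq:cost}.

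Exact controllability implies null controllability. Assume the latter, and let $\mathcal K$ be the closed subspace of $L^2_{\F_T}(\Omega;\W)$ defined by $\Psi_T\wt w=0$. By Proposition~\ref{prop:converse}, every solution ending at zero is the lift of an element of $\mathcal K$. Hence the bounded map
\[
\mathcal K\to L^2_{\F_0}(\Omega;H),\qquad\wt w\mapsto\E[\wt x\mid\F_0],
\]
is onto. Its adjoint $p\mapsto PJp$ is therefore bounded below, which is \eqref{eq:G} with $\theta=1$.

\textbf{Step 3. Prove approximate controllability.}
Subtracting the lift of $(X_0,0)$, we may take $X_0=0$. All $\Psi_T\wt w$ with $\wt w\in L^2_{\F_T}(\Omega;\W)$ and $\E[\wt x\mid\F_0]=0$ are then reachable. If $\eta\in L^2_{\F_T}(\Omega;H)$ is orthogonal to them, then $\Psi_T^*\eta=(p,0)$ with $p$ being $\F_0$-measurable. In particular $\Phi_T^*\eta=0$, so $\eta$ and $p$ vanish on $\Gamma$. Thus $\E[|p|^2\PP(\Gamma\mid\F_0)]=0$, and $p=0$. It follows that $\Psi_T^*\eta=0$, and hence $\eta=0$.
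\end{proof}

\begin{corollary}\label{cor:positive}
Assume \eqref{eq:RI} and that $\F_0$ is trivial. If the sample system is null controllable with positive probability, then \eqref{eq:sys} is null controllable, with $\|u\|_2+\|v\|_2\le\cC|X_0|$. For a uniform system, \eqref{eq:cost} holds with $c=\E[(1+\kappa^2)^{-1}]$.
\end{corollary}

\begin{proof}
By \eqref{eq:kappa}, condition \eqref{eq:G} holds with $c=\E[\theta(1+\kappa^2)^{-1}]>0$. Take $\theta=L^{-2}$ in general and $\theta=1$ in the uniform case.
\end{proof}

\begin{remark}
Lifting the minimum-norm null control of each sample, as in \cite{LW}, bounds $\|u\|_2^2$ by $\E[\kappa^2]\,|X_0|^2$. The corollary replaces the arithmetic mean of $1+\kappa^2$ by its harmonic mean. The latter is never larger, and it is finite even when $\kappa=\infty$ with probability close to one.
\end{remark}

\subsection{A characterization of exact controllability}

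The next theorem does not assume \eqref{eq:RI}.

\begin{theorem}\label{thm:exact}
Consider a system of class {\rm(S)} in which $D$ does not depend on $(\omega,t)$. Then \eqref{eq:sys} is exactly controllable if and only if the following three conditions hold:
\begin{enumerate}[label=(\alph*)]
\item $D:U_2\to\HH$ is onto;
\item $S_0(T)$ is onto;
\item \eqref{eq:G} holds with $\theta=1$.
\end{enumerate}
\end{theorem}

\begin{proof}
\textbf{Step 1. Show that (a) and (b) are necessary.}
Suppose that the system is exactly controllable. By the open mapping theorem, every $\xi$ is reached from zero with $\|u\|_2+\|v\|_2\le K\|\xi\|_2$. Apply Lemma~\ref{lem:test} with $r=T$, $\Gamma=\Omega$ and target $\xi=\eta(T)$. Letting $\varepsilon\to0$ gives $|\zeta|\le K|D^*\zeta|$ on $\HH_+$, and hence on $\HH$. Thus $D$ is onto.

The proof of (b) adapts a deterministic fact from \cite{LWex}. Take a deterministic target $x\in H$. The mild formula gives
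\[
x=S_0(\varepsilon)\,\E X(T-\varepsilon)+\int_{T-\varepsilon}^TS_0(T-s)\,\E[NX+Bu]\,ds .
\]
Pairing with $x$ and using \eqref{eq:apriori}, we get $|x|\le\cC|S_0(\varepsilon)^*x|+\cC\sqrt\varepsilon|x|$. For $\varepsilon=T/n$ with $n$ large, $S_0(\varepsilon)^*$ is therefore bounded below. So is its $n$th power $S_0(T)^*$, which proves (b).

\textbf{Step 2. Show that (b) implies \eqref{eq:onto}.}
Since $S_0(T)^*=S_0(T-t)^*S_0(t)^*$, there is $c_1>0$ with $|S_0(t)^*y|\ge2c_1|y|$ for all $t\le T$. Let $U(t,s)$ be the samplewise evolution operator of $\A_0+N$. Duhamel's formula gives $\|U(t,s)-S_0(t-s)\|\le\cC(t-s)$. Hence there is an integer $n$ such that $|U(t,s)^*y|\ge c_1|y|$ whenever $t-s\le T/n$. Splitting $[0,t]$ into $n$ equal parts yields
\[
|\Psi_t^*y|\ge|U(t,0)^*y|\ge c_1^n|y| .
\]
The constant depends only on $S_0$, $T$ and a bound for $\|N\|_\infty$.

Condition (a) gives \eqref{eq:RI} with $R=D^*(DD^*)^{-1}$. Under (a) and (b), Theorem~\ref{thm:transfer}(ii) therefore shows that exact controllability is equivalent to (c).
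\end{proof}

\section{Controllability of Semilinear Stochastic Evolution Equations}\label{sec:semi}

\subsection{Formulation of the problem and the controllability result}

Let $\A_0$ and $B$ be as in class (S), and consider mild solutions of
\begin{equation}\label{eq:semi}
dX=(\A_0X+F(t,X)+Bu)\,dt+(\sigma(t,X)+Dv)\,dW(t),\qquad X(0)=X_0 .
\end{equation}
The random maps $F$ and $\sigma$ take values in $H$ and $\HH$. They are predictable and uniformly Lipschitz in $X\in H$, and $F(\cdot,0)$ and $\sigma(\cdot,0)$ are square integrable.

\begin{assumption}\label{ass:semi}
There is a bounded set $\mathscr N\subset\mathcal L(H)$ with the following property. For each $\delta>0$, there is a predictable $F_\delta$ with $|F-F_\delta|\le\delta$ such that $F_\delta(t,\omega,\cdot)$ is G\^ateaux differentiable and all its derivatives lie in $\mathscr N$.
\end{assumption}

Call $(s,r)$ a \emph{control interval} if there are constants $p_0,K>0$ and an event $\Gamma\in\F_r$ with $\PP(\Gamma\mid\F_s)\ge p_0$ such that the following holds. For all $\omega\in\Gamma$ and all measurable $N:(s,r)\to\mathscr N$, the deterministic system $\dot z=(\A_0+N(t))z+B(t,\omega)u$ is null controllable on $(s,r)$ with cost $\kappa\le K$.

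\begin{theorem}\label{thm:semi}
Assume \eqref{eq:RI} and Assumption~\ref{ass:semi}.
\begin{enumerate}
\item If $S_0(T)$ is onto and $(0,T)$ is a control interval, then \eqref{eq:semi} is exactly controllable.
\item Suppose that there is an infinite sequence $s_0<s_1<\cdots$ in $[0,T]$ such that each $(s_j,s_{j+1})$ is a control interval. Then, for every solution $(\bar X,\bar u,\bar v)$ and every $X_0\in L^2_{\F_0}(\Omega;H)$, there are controls with $X(T)=\bar X(T)$ and
\[
\|u-\bar u\|_2+\|v-\bar v\|_2\le\cC\|X_0-\bar X(0)\|_2 .
\]
\end{enumerate}
\end{theorem}

\subsection{Proof of Theorem~\ref{thm:semi}}

Lack of compactness in $\omega$ prevents the usual application of Schauder's theorem. We use instead an ordering argument of Br\'ezis--Browder type \cite{BB}. The two iterations that follow it are modeled on Graves' theorem \cite{Gra} and on the time splitting of Lebeau and Robbiano \cite{LR}.

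\begin{lemma}\label{lem:cont}
Let $\mathcal U,\mathcal Y$ be Banach spaces, let $\mathcal S:[0,1]\times\mathcal U\to\mathcal Y$ be continuous, and let $b\ge0$. Suppose that, for each $(\lambda,q)$ with $\lambda<1$, there is $h$ with $|h|\le b$ and
\[
\mathcal S(\lambda+\tau,q+\tau h)-\mathcal S(\lambda,q)=o(\tau)\quad\text{as }\tau\downarrow0 .
\]
Then, for all $q_0\in\mathcal U$ and $\varepsilon>0$, there is $q$ with $|q-q_0|\le b$ and $|\mathcal S(1,q)-\mathcal S(0,q_0)|\le\varepsilon$.
\end{lemma}

\begin{proof}
Define a partial order by letting $(\lambda,q)\preceq(\lambda',q')$ when $\lambda\le\lambda'$ and
\[
|q'-q|\le b(\lambda'-\lambda),\qquad|\mathcal S(\lambda',q')-\mathcal S(\lambda,q)|\le\varepsilon(\lambda'-\lambda).
\]
Along a chain, $q$ is a Lipschitz function of $\lambda$, so it has a limit as $\lambda$ increases to its supremum. By continuity of $\mathcal S$, the limit point is an upper bound of the chain. Zorn's lemma gives a maximal element $(\lambda,q)\succeq(0,q_0)$. If $\lambda<1$, then $(\lambda+\tau,q+\tau h)$ is strictly larger for small $\tau$. Hence $\lambda=1$.
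\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:semi}]
By \eqref{eq:RI}, we may use $q=(u,\Sigma)$ as the control, where $\Sigma=\sigma(X)+Dv$. On an interval $(s,r)$, let $\mathcal T(Y,q)\in L^2_{\F_r}(\Omega;H)$ be the terminal value of
\[
dX=(\A_0X+F(t,X)+Bu)\,dt+\Sigma\,dW,\qquad X(s)=Y\in L^2_{\F_s}(\Omega;H).
\]
Define $\mathcal T_\delta$ in the same way with $F_\delta$, which is Lipschitz by the mean value inequality. By Gronwall's lemma, both maps are Lipschitz and $\|\mathcal T(Y,q)-\mathcal T_\delta(Y,q)\|_2\le\cC\delta$ for all $(Y,q)$.

\textbf{Step 1. Linearize the endpoint map.}
Let $X$ and $X^\tau$ be the states for $F_\delta$ with data $(Y,q)$ and $(Y+\tau Y',q+\tau h)$. The family $N(t)=F_\delta'(t,X(t))$ takes values in $\mathscr N$. It is predictable, being a limit of difference quotients. Let $Z$ solve the linear equation with operator $\A_0+N$ and data $(Y',h)$. Then $e^\tau=\tau^{-1}(X^\tau-X)-Z$ satisfies
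\[
|e^\tau(t)|\le\cC\int_s^t\Bigl(|e^\tau|+\bigl|\tau^{-1}\bigl(F_\delta(X+\tau Z)-F_\delta(X)\bigr)-NZ\bigr|\Bigr)\,d\rho .
\]
The second summand tends to zero pointwise and is bounded by $\cC|Z|$. Dominated convergence and Gronwall's lemma show that $Z(r)$ is the derivative of $\mathcal T_\delta$ at $(Y,q)$ in the direction $(Y',h)$.

\textbf{Step 2. Control approximately at a fixed cost.}
Let $(s,r)$ be a control interval. By \eqref{eq:kappa}, each linear system from Step~1 satisfies \eqref{eq:G} on $(s,r)$, with $\theta=1$ and $c=p_0/(1+K^2)$. By \eqref{eq:cost}, for every $Y'$ there is $h$ with $Z(r)=0$ and $\|h\|_2\le K'\|Y'\|_2$. The constant $K'$ is independent of $Y$, $q$ and $\delta$.

Apply Lemma~\ref{lem:cont} to $\mathcal S(\lambda,q)=\mathcal T_\delta(\bar Y+\lambda(Y-\bar Y),q)$ with $\delta$ small. For all $Y,\bar Y,\bar q$ and $\varepsilon>0$, we obtain $q$ such that
\begin{equation}\label{eq:approx}
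\|q-\bar q\|_2\le K'\|Y-\bar Y\|_2,\qquad\|\mathcal T(Y,q)-\mathcal T(\bar Y,\bar q)\|_2\le\varepsilon .
\end{equation}

\textbf{Step 3. Prove (ii).}
We may assume that $d=\|X_0-\bar X(0)\|_2>0$. Put $\bar\Sigma=\sigma(\bar X)+D\bar v$, $\bar q=(\bar u,\bar\Sigma)$ and $s_\infty=\lim s_j$. Let $K_j'$ be the constant of Step~2 on $(s_j,s_{j+1})$. Use $q=\bar q$ outside $(s_0,s_\infty)$. On the intervals $(s_j,s_{j+1})$, choose $q$ successively by \eqref{eq:approx}, with
\[
Y=X(s_j),\qquad\bar Y=\bar X(s_j),\qquad\varepsilon=\frac{2^{-j}d}{1+K_{j+1}'} .
\]
Then $\|q-\bar q\|_2\le\cC K_0'd+2d$. Thus $q$ is admissible on $(0,T)$, and its state is mean-square continuous. Since $\|X(s_j)-\bar X(s_j)\|_2\to0$, the two states agree at $s_\infty$, and hence at $T$. The control
\[
v=\bar v+R\bigl(\Sigma-\bar\Sigma-\sigma(X)+\sigma(\bar X)\bigr)
\]
satisfies $\sigma(X)+Dv=\Sigma$. The required estimate follows from $\|X-\bar X\|_2\le\cC d$.

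\textbf{Step 4. Prove (i).}
By Step~2 of the proof of Theorem~\ref{thm:exact}, the linear systems from Step~1 satisfy \eqref{eq:onto} with a common $c_0$. By Theorem~\ref{thm:transfer}(ii), they reach any $y$ from zero with $\|h\|_2\le K''\|y\|_2$, for a common $K''$.

Start from $q_0=0$. Given $q_j$, put $y_j=\xi-\mathcal T(X_0,q_j)$, and stop if $y_j=0$. Otherwise apply Lemma~\ref{lem:cont} at $q_j$ to $\mathcal S(\lambda,q)=\mathcal T_\delta(X_0,q)-\lambda y_j$, with $\delta$ and $\varepsilon$ small. This gives $q_{j+1}$ with
\[
\|q_{j+1}-q_j\|_2\le K''\|y_j\|_2,\qquad\|y_{j+1}\|_2\le\tfrac12\|y_j\|_2 .
\]
The sequence $q_j$ converges, and its limit steers $X_0$ to $\xi$.
\end{proof}

\section{Null Controllability of Stochastic Parabolic Equations}\label{sec:par}

In this section and the next, $\mathfrak K=\mathbb R$ and $D$ is the identity on $H$.

\subsection{Rough coefficients and a random control region}

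Let $G\subset\mathbb R^n$ be a bounded connected domain with $C^2$ boundary. With homogeneous Dirichlet boundary conditions, consider
\begin{equation}\label{eq:par}
dy=\bigl(\operatorname{div}(A\nabla y)+\mathbf b\cdot\nabla y+a_1y+\one_{\mathcal O}u\bigr)\,dt+(a_2y+v)\,dW(t).
\end{equation}
The coefficients and the set $\mathcal O\subset\Omega\times(0,T)\times G$ are $\mathcal P\otimes\mathcal B(G)$-measurable, and $a_2$ is bounded. For almost every $\omega$, the functions $A$, $\mathbf b$ and $a_1$ are bounded on $(0,T)\times G$, and $A$ is symmetric and uniformly elliptic there. These bounds may depend on $\omega$ and need not have any moments.

\begin{theorem}\label{thm:par}
Let $\F_0$ be trivial. Suppose that, for each $\omega$ in an event of positive probability, there are a nonempty open interval $I\subset(0,T)$ and a nonempty open set $G_0\subset G$, both depending on $\omega$, such that $I\times G_0\subset\mathcal O(\omega)$ and $A(\omega)$ is Lipschitz on $I\times G$. Then every $y_0\in L^2(G)$ is steered to $y(T)=0$ almost surely by controls $u,v\in L^2_{\mathbb F}(0,T;L^2(G))$ with $\|u\|_2+\|v\|_2\le\cC|y_0|$.
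\end{theorem}

\begin{proof}
The system is of class (V) with $V=H_0^1(G)$ and $H=U_1=L^2(G)$. Its solution is unique for given controls, by It\^o's energy formula stopped when the running bounds of $A,A^{-1},\mathbf b,a_1$ exceed a given level.

By Imanuvilov and Yamamoto \cite[Theorem~2.1 and Corollary~2.1]{IY} and duality, a deterministic Dirichlet parabolic equation with a Lipschitz, symmetric, uniformly elliptic principal matrix and bounded lower-order coefficients is null controllable from any nonempty open set in any time. For $\omega$ in the given event, apply this result on $I$ and use zero control outside $I\times G_0$. These samples are thus null controllable, and Corollary~\ref{cor:positive} applies.
\end{proof}

The results of \cite{TZ,Liu} and \cite[Section~3]{LW} assume uniform regularity of $A$ and a fixed control region for almost every sample. Here both the regularity and the drift actuator may be absent with probability arbitrarily close to one.

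\subsection{Semilinear equations controlled from a measurable set of times}

Let $G\subset\mathbb R^n$ be bounded, open and convex, let $G_0\subset G$ be nonempty and open, and let $E\subset(0,T)$ have positive measure. With homogeneous Dirichlet boundary conditions, consider
\begin{equation}\label{eq:heat}
dy=\bigl(\Delta y+f(\omega,t,x,y)+\one_{E\times G_0}u\bigr)\,dt+\bigl(g(\omega,t,x,y)+v\bigr)\,dW(t).
\end{equation}
The functions $f,g$ are $\mathcal P\otimes\mathcal B(G\times\mathbb R)$-measurable, uniformly Lipschitz in $y$, and square integrable at $y=0$.

\begin{theorem}\label{thm:heat}
The conclusion of Theorem~\ref{thm:semi}{\rm(ii)} holds for \eqref{eq:heat}. In particular, \eqref{eq:heat} is null controllable if $f$ and $g$ vanish at $y=0$.
\end{theorem}

\begin{proof}
Let $\Lambda$ be the Lipschitz constant of $f$. Mollifying $f$ in $y$ verifies Assumption~\ref{ass:semi}, with $\mathscr N$ the set of multiplication operators by functions bounded by $\Lambda$. Choose $s_j$ so that $|E\cap(0,s_j)|=(1-2^{-j})|E|$. Each set $E_j=E\cap(s_j,s_{j+1})$ has positive measure.

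By Phung and Wang \cite[Theorem~1.1]{PW}, Dirichlet solutions of $-\varphi_t-\Delta\varphi=a\varphi$ on $(s_j,s_{j+1})\times G$ satisfy
\[
|\varphi(s_j)|_{L^2(G)}\le K_j\int_{E_j\times G_0}|\varphi|\,dx\,dt .
\]
The explicit constant in their proof is uniform over $|a|\le\Lambda$. By duality, each $(s_j,s_{j+1})$ is a control interval with $\Gamma=\Omega$. Theorem~\ref{thm:semi}(ii) applies.
\end{proof}

For $E=(0,T)$, null controllability with globally Lipschitz nonlinearities is due to \cite{HLP}.

\section{Exact Controllability of a Stochastic String with a Random Point Actuator}\label{sec:string}

\subsection{Formulation of the problem and the controllability result}

Let $\F_0$ be trivial, let $t_0>0$, and let $\alpha$ be an $\F_{t_0}$-measurable point of $(0,1)$. Equip $H=H_0^1(0,1)\times L^2(0,1)$ with the energy norm, and write $X=(y,\widehat y)$. For any predictable, uniformly bounded $C\in\mathcal L(H)$, consider
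\begin{equation}\label{eq:string}
\begin{cases}
dy=\widehat y\,dt+\bigl((CX)_1+v_1\bigr)\,dW(t),\\
d\widehat y=\bigl(y_{xx}+\one_{(t_0,T]}(t)\,u(t)\,\delta_\alpha\bigr)\,dt+\bigl((CX)_2+v_2\bigr)\,dW(t),
\end{cases}
\end{equation}
with a scalar drift control $u$. The control operator is random and does not take values in $H$.

\begin{theorem}\label{thm:string}
Let $T\ge t_0+2$. No sample system of \eqref{eq:string} is null controllable in $H$. The stochastic system is exactly controllable if and only if
\begin{equation}\label{eq:sin}
\inf_{n\ge1}\E\sin^2(n\pi\alpha)>0 .
\end{equation}
This condition holds if the law of $\alpha$ has a nonzero absolutely continuous part, and it fails if the law is purely atomic.
\end{theorem}

\subsection{Proof of Theorem~\ref{thm:string}}

\begin{proof}
\textbf{Step 1. Compute the samplewise Gramian.}
Let $S_0$ be the unitary wave group, $V=H$, and $V_-=L^2(0,1)\times H^{-1}(0,1)$. The free wave with initial state $p\in H$ is
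\[
\varphi(t,x)=\sum_{n\ge1}\frac{\sqrt2}{n\pi}\bigl(a_n\cos n\pi t+b_n\sin n\pi t\bigr)\sin n\pi x,\qquad|p|^2=\sum_n(a_n^2+b_n^2).
\]
Define $Op=\one_{(t_0,T)}\varphi_t(\cdot,\alpha)$ and $Q(p)=\sum_n(a_n^2+b_n^2)\sin^2(n\pi\alpha)$. By Parseval's identity, the integral of $|\varphi_t(t,\alpha)|^2$ over any interval of length two equals $2Q(p)$. Hence
\[
2Q(p)\le|Op|_{L^2(0,T)}^2\le(T+2)Q(p).
\]
Testing Duhamel's formula against smooth $p$ gives
\[
\Psi_t(x,u)=S_0(t)\bigl(x+O^*(\one_{(0,t)}u)\bigr).
\]
Thus Assumption~\ref{ass:wp} holds, the system is uniform, and \eqref{eq:onto} holds with $c_0=1$. The kernel of $\Psi_T$ consists of the pairs $(-O^*u,u)$, so
\[
\langle\G p,p\rangle=\sup_{u\ne0}\frac{\langle Op,u\rangle^2}{|u|^2+|O^*u|^2}.
\]
Consequently,
\begin{equation}\label{eq:compare}
\frac2{T+3}\,Q(p)\le\langle\G p,p\rangle\le(T+2)\,Q(p).
\end{equation}

\textbf{Step 2. Average over the actuator position.}
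Dirichlet's approximation theorem gives $\inf_n|\sin n\pi\alpha|=0$ for every $\alpha$. By \eqref{eq:kappa} and \eqref{eq:compare}, we recover the classical fact that no sample is null controllable in $H$. By Theorem~\ref{thm:transfer}(ii) and \eqref{eq:compare}, the stochastic system is exactly controllable if and only if $\E Q(p)\ge c|p|^2$ for some $c>0$ and all $p\in H$. This is \eqref{eq:sin}.

Suppose that the absolutely continuous part of the law has density $\rho\not\equiv0$. The numbers $\int_0^1\rho\sin^2(n\pi x)\,dx$ are positive, and they tend to $\frac12\int_0^1\rho\,dx$ by the Riemann--Lebesgue lemma. Hence \eqref{eq:sin} holds.

If the law is purely atomic, choose finitely many atoms of total mass at least $1-\varepsilon$. By simultaneous Dirichlet approximation, some $n\ge1$ makes $\sin^2(n\pi x)\le\varepsilon$ at all of them. Then $\E\sin^2(n\pi\alpha)\le2\varepsilon$, so \eqref{eq:sin} fails.
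\end{proof}

\end{document}
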